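# Entry-Specific Thresholds for Exact Low-Rank Matrix Completion under Monotone Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A row or column with fewer than $r$ observed entries cannot be completed at rank $r$. We show that under monotone sampling probabilities this is, with high probability, the only obstruction. For every fixed $r$, a matrix with Gaussian factors becomes uniquely completable, in polynomial time, at the moment its last row or column receives its $r$-th entry. Nothing is assumed about the probabilities beyond monotonicity, and the aspect ratio is arbitrary. When a vanishing fraction of the rows and columns fall short, we find the recovery probability of each individual entry up to an additive $o(1)$. The results cover designs that contain no densely sampled submatrix.

## I. Introduction

In matrix completion, one reconstructs a low-rank matrix from some of its entries. Under uniform sampling, convex relaxation does this exactly [2], and its sample complexity is now known up to a constant [3].

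Xi, Yu and Chen [1] studied a much less regular model. The probability $P_{ij}$ of observing entry $(i,j)$ is only required to be nonincreasing in $i$ and in $j$. Their upper bound needs a well-sampled square submatrix, and applies only if $\max_k kP_{kk}\gtrsim\log n$. Their lower bound involves only the row and the column of the target entry.

This contrast raises a question that comes before error rates. Without noise, which entries can be recovered under monotone sampling? Is a well-sampled submatrix needed, or is it enough to count observations in each row and column?

We prove that counting is enough. For recovery of the whole matrix, this holds for every monotone $P$, and in the form of a hitting time. For a single entry, it holds whenever most rows and columns have $r$ observations. Our algorithm solves one submatrix, possibly so sparse that most of its columns are empty, and extends the solution by $r\times r$ linear systems.

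### A. Related Work

Exact recovery guarantees for convex relaxation place a lower bound on each sampling probability, either uniformly [3] or in terms of leverage scores [4]. A monotone $P$ may vanish on almost the whole matrix. Entry-specific bounds under arbitrary patterns are known for additive and rank-one matrices [5]. Deterministic staircases, where $P$ is binary, are treated in [6]. Meka, Jain and Dhillon [7] introduced the propagation step that we use and analyzed it for power-law sampling.

Unique completability is an analogue of graph rigidity [8], [9]. In the Erdős–Rényi process, minimum degree gives the hitting time of connectivity [10] and, by a theorem of Lew, Nevo, Peled and Raz [11], of rigidity. We follow their plan of first building a large rigid part and then absorbing the rest. It was adapted to uniformly sampled tensors in [12]. Connectivity thresholds for inhomogeneous graphs with a fixed kernel appear in [14].

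Garamvölgyi, Jackson, Jordán and Villányi [13] proved that a sufficiently large constant vertex connectivity implies unique completability. They deduced the leading term of the threshold for uniform sampling. That criterion does not reach patterns in which some row has only $r$ entries, and it gives no algorithm.

Our submatrix solver combines known devices:

- columns with $r+1$ entries [15], and products of pairs of entries [16];
- Grothendieck's theorem for sparse random graphs [17], [18];
- trimming of large residuals [19], and removal of atypical vertices [20].

The contribution of this paper is that one criterion holds for all monotone designs.

## II. Problem Setup

*Notation:* The rank $r$ is fixed, $n\to\infty$, and $m\ge n$ is arbitrary. Constants $c,C>0$ depend only on $r$ and on other parameters declared fixed. "Whp" means with probability $1-o(1)$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $A_T$ for the rows of $A$ listed in $T$. A *line* is a row or a column.

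### A. Latent Variable Model

We use the model of [1] with zero noise. The signal is $M^*=AB^\top\in\mathbb R^{n\times m}$, where the rows $a_i$ of $A$ and $b_j$ of $B$ are i.i.d. $N(0,I_r)$. Entry $(i,j)$ is observed when $\Omega_{ij}=1$. The variables $\Omega_{ij}\sim\mathrm{Bernoulli}(P_{ij})$ are independent of one another and of the factors.

An entry is *determined* if it takes the same value in all complex matrices of rank at most $r$ that match the observations. It is *recovered* if it is determined and our algorithm returns it to any requested accuracy $\zeta$, using $\mathrm{poly}(m,\log(1/\zeta))$ operations on real numbers.

### B. Monotone Sampling Probabilities

As in [1], $P$ is known and satisfies the following condition throughout.

**Assumption 1 (Monotonicity).** Every row and every column of $P$ is nonincreasing.

A line $v$ is *deficient* if it contains fewer than $r$ observed entries. Let $\pi_v$ be the probability of this event, and put

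$$\mu=\max\Big\{\frac1n\sum_{\text{rows }v}\pi_v,\ \frac1m\sum_{\text{columns }v}\pi_v\Big\}.$$

An entry is *admissible* if it is observed, or if neither its row nor its column is deficient.

We may replace $P_{ij}$ by $\min\{P_{ij},1-m^{-3}\}$. This changes the law of $\Omega$ by at most $1/m$ in total variation, and each $\pi_v$ by at most $m^{-2}$. The *rates* $w_{ij}=-\log(1-P_{ij})$ are then finite and monotone.

For crossing lines $u,v$, let $w_{uv}$ be the rate of their common entry. Identifying a line with its index, define

$$D_v=\sum_{u\ge r}w_{uv},\qquad z=\max\Big\{\frac1n\sum_{\text{rows }v}e^{-D_v},\ \frac1m\sum_{\text{columns }v}e^{-D_v}\Big\}.$$

A line with no observation beyond its first $r-1$ entries is deficient. Hence $\pi_v\ge e^{-D_v}$ and $z\le\mu$.

## III. Algorithm: Seed and Peel

Set $\eta=(\log(1/z))^{-1/2}$, $m'=\lceil m/2\rceil$, and

$$\alpha_i=\frac\eta6\,w_{im'},\qquad \Lambda=\sum_{i=r}^n\alpha_i,\qquad \omega=\min\Big\{m,\frac{\Lambda}{2r+4}\Big\}.$$

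The submatrix is chosen through the index

$$K=\max\big\{i\in[r,n]:\ m\alpha_i\min\{1,i\alpha_i\}^r\ge\omega\big\}.\tag{1}$$

In an $i\times m$ block of density $\alpha_i$, the score in (1) roughly counts the observations of one row whose columns contain $r$ further observations. The next lemma shows that monotonicity always provides such a block.

**Lemma 1.** *If $\omega\ge1$, then $K$ exists and $\sum_{i=r}^K\alpha_i\ge\Lambda/2$.*

*Proof.* An index violating the inequality in (1) satisfies $\alpha_i<\omega/m$ or $\alpha_i<(\omega/m)^{1/(r+1)}i^{-r/(r+1)}$. As $n\le m$, such indices contribute at most $\omega+(r+1)\omega^{1/(r+1)}\le(r+2)\omega\le\Lambda/2$ to $\Lambda$. ∎

Put $\alpha=\min\{1,\alpha_K\}$ and $k=\min\{K,\lceil r/\alpha\rceil\}$. The algorithm has two stages.

**Seed.** If $k^{2r}\le\omega$, give the first $r$ rows the standard basis vectors as factors. Otherwise, keep each observed entry of $[k]\times[m']$ with probability $(1-e^{-\alpha})/P_{ij}$. Run the solver below on $3dk$ columns having exactly $r+1$ kept entries, where $d=\lfloor\min\{\sqrt\omega,\log k\}\rfloor$.

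**Peel.** While some line without a factor shares observed entries with $r$ lines that have factors, compute its factor from those $r$ equations.

The output consists of the observed entries and the inner products of the computed factors. If a step is undefined, only the observed entries are returned.

### A. The seed solver

For each selected column, draw $r+1$ independent uniform indices from $[k]$. Relabel their distinct values by a uniformly random injection into the column's kept rows. The resulting tuple $(i,i_1,\dots,i_r)$ is again uniform on $[k]^{r+1}$. This gives a *probe* $e$ with *head* $i$, *tail* $T=(i_1,\dots,i_r)$ and data

$$y_0=a_i^\top b_e,\qquad y=(y_1,\dots,y_r)^\top=A_Tb_e,\qquad b_e\sim N(0,I_r).$$

Let $\kappa=\log d$, $\varepsilon=d^{-1/8}$ and $h=\lceil\varepsilon^{1/3}d\rceil$.

1. From the first $dk$ probes, form $W=\frac kd\sum y_0y_1\,\mathbf e_i\mathbf e_{i_1}^\top$. Let $Z$ be its Frobenius projection onto $\{Z\succeq0:\max_iZ_{ii}\le\kappa^2\}$. Let $X^0X^{0\top}$, with $X^0\in\mathbb R^{k\times r}$, be a best rank-$r$ approximation of $Z$. Inverse-polynomial accuracy suffices in this step.
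2. Among the other $2dk$ probes, each row *retains* the first $d$ that it heads, or all if there are fewer. A retained probe is *active* if $\|(X_T^0)^{-1}\|\le\kappa$. For an active probe, define
$$\nu_e=|(X^0_T)^{-1}y|,\qquad \hat u_e=(X_T^0)^{-1}y/\nu_e,\qquad \rho_e(X)=(y_0-x_i^\top X_T^{-1}y)/\nu_e.$$
3. Starting from $X^0$, update all rows simultaneously, $t$ times. Row $i$ ignores its $h$ active probes with largest $|\rho_e(X)|$ and adds $\frac rd\sum\rho_e(X)\hat u_e$ over its other active probes. It is then projected onto the ball of radius $\sqrt\varepsilon$ around $x_i^0$.
4. An active probe is *fitted* if $|\rho_e(X^t)|\le k2^{-t}$. Let $\hat V$ be the largest set in which every row heads at least $d/2$ fitted probes with tails in $\hat V$; it is found by repeated deletion. Return $X^t_{\hat V}$.

### B. Illustrating example

Let $m=n$, fix $\gamma>0$, and take

$$P_{ij}=\min\{1,\ \gamma/\min(i,j)\}.\tag{2}$$

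Here $kP_{kk}\le\gamma$ for all $k$, so the upper bound of [1] applies to no entry. Rectangles do not help. In every submatrix, the shorter side times the smallest probability is at most $\gamma$, whereas the uniform theory needs this product to be logarithmic.

Rule (1) gives $k\asymp n/(\log n)^{1+r/2}$. A typical column has no kept entry, and the seed is solved from the rare columns that have $r+1$. We will see that all of $M^*$ is recovered whp when $\gamma>1$.

## IV. Theoretical Guarantees

### A. Recovery by our algorithm

**Theorem 1 (Individual entries).**

*(a) If $\mu\to0$, then uniformly in $(i,j)$, entry $(i,j)$ is admissible but not recovered with probability $o(1)$. Its recovery probability is*

$$P_{ij}+(1-P_{ij})\,\mathbb P\Big(\sum_{j'\ne j}\Omega_{ij'}\ge r\Big)\,\mathbb P\Big(\sum_{i'\ne i}\Omega_{i'j}\ge r\Big)-o(1).\tag{3}$$

*(b) If $\mu\le n^{-1/2-\theta}$ for a fixed $\theta>0$, then whp all admissible entries are recovered.*

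Formula (3) depends only on row $i$ and column $j$ of $P$, which may both have bounded sums.

Submatrices of $P$ are monotone, so the theorem also applies to them. Consider the submatrix that [1] selects for an entry, with size parameter $k^*$ and probability parameter $p^*$. Each of its lines has at least $k^*$ entries of probability at least $p^*$. The entry is therefore recovered exactly, whp, once $k^*p^*\to\infty$. The bound in [1] requires $k^*p^*\gtrsim\log n$ and stays positive at zero noise.

For the whole matrix, no hypothesis on $\mu$ is needed.

**Theorem 2 (Whole matrix).** *Uniformly over $m\ge n$ and monotone $P$,*

$$\mathbb P(\text{no line is deficient, and some entry is not recovered})=o(1).$$

*In particular, $M^*$ is recovered whp if and only if $\sum_v\pi_v\to0$.*

**Theorem 3 (Hitting time).** *Let $w$ be a known monotone matrix of positive rates, and reveal each entry $(i,j)$ at an independent $\mathrm{Exp}(w_{ij})$ time. Let $\tau$ be the first time at which no line is deficient. Whp, uniformly over $m\ge n$ and $w$, the matrix $M^*$ is not determined before time $\tau$ and is recovered at time $\tau$.*

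The uniqueness statements do not depend on Gaussianity. For a fixed mask, the complex pairs $(A,B)$ for which a given entry is determined form a constructible set (cf. [9]). Its real points have zero or full Lebesgue measure. So these statements hold for almost every real $(A,B)$, however coherent.

### B. Lower bounds

**Proposition 1.**

*(a) For any $P$, almost surely no inadmissible entry is determined.*

*(b) Let $m=n$ and $P_{ij}=D/n$. If $D>0$ is constant, the conclusion of Theorem 1(a) fails. If $D=(\frac12-\theta)\log n$ with fixed $0<\theta<\frac12$, then $\mu=n^{-1/2+\theta+o(1)}$ and the conclusion of Theorem 1(b) fails.*

Thus (3) cannot be improved. Moreover, $\mu\to0$ cannot be replaced by a small constant bound, and the exponent $1/2$ is optimal. Monotonicity cannot be dropped either: two fully observed diagonal blocks leave the off-diagonal blocks undetermined.

### C. Examples

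*The critical core density is 1.* In (2), every line has $D_v\ge\gamma\log n-O(1)$. For $\gamma>1$, Lemma 2 below gives $\sum_v\pi_v\le n^{1-\gamma+o(1)}$, so $M^*$ is recovered whp. For $\gamma<1$, lines of index at least $n/2$ have $D_v\le\gamma\log n+O(1)$, so whp one of them is deficient.

Every monotone $P$ is dominated entrywise by (2) with $\gamma=\max_kkP_{kk}$. For square matrices, the infimum of the values of $\max_kkP_{kk}$ that permit full recovery is therefore exactly 1.

*Rank-one $P$.* Let $P_{ij}=p(n-i+1)(n-j+1)/n^2$ with fixed $p\in(0,1]$. Then $\mu=O(1/n)$, so whp the recovered entries are exactly the admissible ones. For fixed $s,t$, the entry in the $s$-th last row and $t$-th last column is recovered with probability tending to

$$\mathbb P(\mathrm{Poi}(ps/2)\ge r)\,\mathbb P(\mathrm{Poi}(pt/2)\ge r).$$

## V. Key Ideas of Proof

### A. Solving the seed

A matrix $A'\in\mathbb C^{k\times r}$ is *consistent* with a probe if $(y_0,y)$ lies in the column space of $A'_{(i,T)}$.

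**Proposition 2.** *Let $d\to\infty$ with $d\le\log k$, and take $3dk$ probes that are i.i.d. given $A$. Whp there are a set $V\subseteq[k]$ with $|V|\ge k/2$ and a matrix $G$ with $\|G\|,\|G^{-1}\|\le2$ such that:*

*(i) every $A'$ consistent with all the probes satisfies $A'_VQ=A_V$ for some invertible $Q$;*

*(ii) for every $t$, we have $\hat V\supseteq V$ and $\max_{i\in\hat V}|x_i^t-G^\top a_i|\le k^{Ck}2^{-t}$.*

When $k^{2r}\le\omega$, we set $V=[r]$ instead.

### B. Growing the seed in every prefix

Give each entry an independent Poisson clock of rate $w_{ij}$. A ring *joins* its row and column. The entries that ring by time 1 have the law of $\Omega$. We couple the subsampling so that an entry is kept exactly when it rings by time $\alpha/w_{ij}$, which is at most $\eta/6$ on $[k]\times[m']$. A line is *solved at time $t$* if peeling from $V$ reaches it using the rings up to time $t$.

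Solving almost all lines is not enough, because a row may draw all its observations from the first few columns. We need a stronger property. Call $S\subseteq[N]$ *$\delta$-dense* if $|[s]\setminus S|\le\delta s$ for every $s\le N$. For small $\delta$, such a set carries almost all the mass of every nonincreasing sequence.

**Proposition 3.** *Suppose $z\to0$. There are $\delta\to0$ and an event $\mathcal G$ of probability $1-o(1)$ on which:*

*(i) the lines solved at time $\eta$ include a set $S$ whose rows are $\delta$-dense in $[n]$ and whose columns are $\delta$-dense in $[m]$;*

*(ii) at every time $t\ge1$, each entry whose row and column are solved is recovered.*

*Both $\mathcal G$ and $S$ are independent of the rings after time $\eta$.*

### C. Absorbing the remaining lines

As $\eta\to0$, nearly all the sampling time is still available. A non-deficient line can now fail only if it is joined to another line with few links to $S$. Monotonicity makes this rare, because the lines most likely to have few links are also the least likely to be sampled.

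**Proposition 4.** *Suppose $z\to0$ and fix $\beta\in(\frac12,1)$. Put $q_v=e^{-\beta D_v}$. Let $R_v=q_v\sum_{u\ge r}w_{uv}q_u$ for $v\ge r$, and $R_v=0$ otherwise. Then*

$$R_v\le CD_vq_vz^\beta,\qquad \sum_vR_v\le Cnz^{3\beta-1},\tag{4}$$

$$\mathbb P(\mathcal G,\ v\text{ is neither deficient nor solved at time }1)\le CR_v.\tag{5}$$

*If $D_v>0$, then also*

$$\mathbb P(\mathcal G,\ v\text{ is neither deficient nor solved at some time }t\ge1)\le C(1+D_v^{-1})R_v.\tag{6}$$

## VI. Discussion

Under monotone sampling, exact completion of the whole matrix is decided by counting the observations in each line. The same holds entry by entry when $\mu\to0$.

The results concern noiseless data, fixed rank and known $P$. They are asymptotic, and the algorithm has not been tuned or tested numerically. Natural next steps are growing rank, and the classification of individual entries when a positive fraction of lines is deficient. In that regime, Proposition 1(b) shows that counting no longer suffices.

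## Appendix A. Technical Lemmas

Let $F(x)=\mathbb P(\mathrm{Poi}(x)<r)$. For each fixed $\beta<1$, we have $F(x)\le Ce^{-\beta x}$. For a set $S$ of lines crossing $v$, let $D_v(S)$ be the sum of $w_{uv}$ over $u\in S$, omitting the $r-1$ smallest indices in $S$.

**Lemma 2.** *In a time window of length $t$, line $v$ is joined to fewer than $r$ members of $S$ with probability at most $F(tD_v(S))$.*

*Proof.* While at most $r-1$ members have been joined, the remaining members have total rate at least $D_v(S)$. So the waiting time for $r$ members is dominated by a sum of $r$ independent $\mathrm{Exp}(D_v(S))$ variables. ∎

**Lemma 3.** *Let $N\ge r$ and $S\subseteq[N]$.*

*(a) If $S$ is $\delta$-dense with $\delta<1/r$, then $[r]\subseteq S$ and $D_v(S)\ge(1-r\delta)D_v([N])$.*

*(b) Suppose that each $i$ is omitted from $S$ independently, with probability at most $q_i$. If the $q_i$ are nondecreasing with mean $\bar q\to0$, then whp $S$ is $\sqrt{\bar q}$-dense.*

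*Proof.* (a) Since $|[r]\setminus S|<1$, we have $[r]\subseteq S$. Hence $|[s]\setminus S|\le r\delta(s-r+1)_+$ for every $s$. The sequence $(w_{uv})_{u\le N}$ is a nonnegative combination of indicators of prefixes. It follows that $\sum_{u\in[N]\setminus S}w_{uv}\le r\delta D_v([N])$.

(b) Put $\delta=\sqrt{\bar q}$. If density fails, then for some $a\ge1$ the prefix of length $\min\{N,\lfloor a/\delta\rfloor\}$ has at least $a$ omissions. Since the $q_i$ are nondecreasing, its expected number of omissions is at most $\bar qa/\delta=\delta a$. By the Chernoff bound, the failure probability is at most $\sum_{a\ge1}(e\delta)^a\to0$. ∎

Write $\|Q\|_{\infty\to1}=\max_{x,y\in\{\pm1\}^N}x^\top Qy$ and $\|Q\|_1=\sum_{ij}|Q_{ij}|$.

**Lemma 4.** *Independent random $N\times N$ matrices $Z_e$ satisfy*

$$\mathbb E\Big\|\sum_e(Z_e-\mathbb EZ_e)\Big\|_{\infty\to1}\le4\Big(N\sum_e\mathbb E\|Z_e\|_1^2\Big)^{1/2}.$$

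*Proof.* Symmetrization costs a factor 2. Given the $Z_e$, the norm is then a maximum of $4^N$ Rademacher sums, each with variance proxy $\sum_e\|Z_e\|_1^2$. Apply the sub-Gaussian maximal inequality and Jensen's inequality. ∎

We also use the following known facts.

- **(F1)** [21] For $Q\in\mathbb R^{N\times N}$, there are probability vectors $p,q$ such that, for all $x,y$,
$$|x^\top Qy|\le2\|Q\|_{\infty\to1}\Big(\sum p_ix_i^2\Big)^{1/2}\Big(\sum q_iy_i^2\Big)^{1/2}.$$
Consequently $|\langle Q,Z\rangle|\le2\|Q\|_{\infty\to1}\max_iZ_{ii}$ for $Z\succeq0$. Also, deleting the at most $2s$ indices with $\max(p_i,q_i)>1/s$ leaves a principal submatrix of norm at most $2\|Q\|_{\infty\to1}/s$.
- **(F2)** [22, Lemma 5.4] For $X,A\in\mathbb R^{k\times r}$, some orthogonal $O$ satisfies $\|X-AO\|_F^2\le2\|XX^\top-AA^\top\|_F^2/\sigma_r(A)^2$.
- **(F3)** [23] Over any field, $N$ polynomials of degree at most $r$ in $s$ variables have at most $\binom{Nr+s}{s}$ zero patterns.
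- **(F4)** [24] Consider a suitably measurable set system of VC dimension $s$. With probability at least $1-\delta$, an i.i.d. sample of size at least $C\varepsilon^{-1}(s\log(1/\varepsilon)+\log(1/\delta))$ meets every set of measure above $\varepsilon$.
- **(F5)** An $r\times r$ standard Gaussian matrix has least singular value below $t$ with probability at most $Ct$.

## Appendix B. Proofs for Section V

### A. Proof of Proposition 2

In this proof, $A$ denotes the first $k$ rows of the factor. The notation $\tilde O$ hides constants and fixed powers of $\kappa$, so $\tilde O(\varepsilon^c)=o(1)$. The projections in the iteration ensure that $\|X_T^{-1}\|\le2\kappa$ for every iterate and every active probe.

**Step 1: initialization.** We have $\mathbb E[W\mid A]=AA^\top$. Lemma 4, applied given $A$ and then averaged, yields

$$\mathbb E\|W-AA^\top\|_{\infty\to1}\le Ck^2/\sqrt d=Ck^2\varepsilon^4.$$

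Let $\bar A$ be $A$ with its rows of norm above $\kappa$ set to zero. Then $\bar Z=\bar A\bar A^\top$ is feasible, and $\mathbb E\|AA^\top-\bar Z\|_F^2\le Ck^2e^{-\kappa^2/8}\le k^2\varepsilon^4$. The projection inequality and (F1) give

$$\|Z-\bar Z\|_F^2\le\langle W-\bar Z,Z-\bar Z\rangle\le4\kappa^2\|W-AA^\top\|_{\infty\to1}+\|AA^\top-\bar Z\|_F\|Z-\bar Z\|_F.$$

By Markov's inequality, whp $\|Z-AA^\top\|_F^2=\tilde O(k^2\varepsilon^4)$. Rank-$r$ truncation at most doubles the Frobenius error, and whp $\sigma_r(A)^2\ge k/2$. So (F2) gives $\|X^0-AO\|_F^2=\tilde O(k\varepsilon^4)$.

Condition on $A$ and the first $dk$ probes. Replace $A$ by $AO$ and each $b_e$ by $O^\top b_e$, which preserves the law of the remaining probes. Whp the set

$$V_0=\{i:\ |x_i^0-a_i|\le\varepsilon,\ |a_i|\le\kappa\}$$

misses at most $\varepsilon k$ rows.

Call a tail *good* if it lies in $V_0^r$ and $\|(X_T^0)^{-1}\|\le\kappa$. Good tails have $\|A_T^{-1}\|\le2\kappa$. Conversely, every $T\in V_0^r$ with $\|A_T^{-1}\|\le\kappa/2$ is good. By (F5) and Markov's inequality, whp the fraction $\phi$ of good tails is $1-o(1)$. Call a retained probe *good* if its head is in $V_0$ and its tail is good.

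**Step 2: small sets are sparse.** A set $U$ *spans* a retained probe if the head is in $U$ and the tail meets $U$. Whp,

$$\text{every nonempty }U\text{ with }|U|\le8\varepsilon k\text{ spans fewer than }h|U|/2\text{ probes.}\tag{7}$$

Indeed, given the heads, the number spanned by a set of size $s$ is dominated by $\mathrm{Bin}(ds,rs/k)$. It reaches $hs/2$ with probability at most

$$\big(2erds/(hk)\big)^{hs/2}\le(s/k)^{hs/4},$$

because $(d/h)\sqrt{s/k}=O(\varepsilon^{1/6})$. Multiplying by $(ek/s)^s$ and summing over $s\le8\varepsilon k$ gives $o(1)$.

**Step 3: the set $V$.** Put $u_e=b_e/|b_e|$. For $\Delta\in\mathbb R^{k\times r}$, define

$$\Sigma_i=\frac rd\sum_eu_eu_e^\top,\qquad (L\Delta)_i=\frac rd\sum_eu_eu_e^\top(A_T^{-1}\Delta_T)^\top a_i,$$

where both sums run over the good probes headed by $i$. Also put $H(\Delta)=\mathbb E_T[\mathbf 1\{T\text{ good}\}A_T^{-1}\Delta_T]$, so that

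$$\|H(\Delta)\|\le2\kappa\sqrt{r/k}\,\|\Delta\|_F.\tag{8}$$

Condition on the heads. If $i\in V_0$ retains $d$ probes, then $\mathbb E\Sigma_i=\phi I$ and $\mathbb E(L\Delta)_i=H(\Delta)^\top a_i$.

As a $kr\times kr$ matrix, $L$ is a sum of at most $dk$ independent terms, each with $\|\cdot\|_1=O(\kappa^2/d)$. By Lemma 4, whp $\|L-\mathbb EL\|_{\infty\to1}=\tilde O(k\varepsilon^4)$. By (F1), we can delete at most $2\varepsilon k$ row indices, from both input and output, so that the rest of $L-\mathbb EL$ has norm $\tilde O(\varepsilon^3)\le\varepsilon$.

Let $U_0$ contain the deleted rows and the rows outside $V_0$. Add every other row that

- retains fewer than $d$ probes, or
- occurs more than $2rd$ times in tails of retained probes, or
- has $\|\Sigma_i-I\|>1/8$.

By Chebyshev's inequality, a given row of $V_0$ meets one of these conditions with probability $O(1/d)$. Hence whp $|U_0|\le4\varepsilon k$.

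Enlarge $U_0$ one row at a time, adding any row that heads more than $h$ retained probes whose tails meet the current set. If $U_0$ is nonempty, then $|U_0|$ additions would produce a set violating (7). The complement $V$ of the final set therefore has size at least $(1-8\varepsilon)k$.

Call an active probe *clean* if its head and tail lie in $V$. Clean probes are good. Each $i\in V$ heads at most $h$ active probes that are not clean. Taking the trace of $\Sigma_i$ shows that it heads at least $7d/8$ good probes, and hence at least $3d/4$ clean ones.

**Step 4: contraction.** Let $X$ be an iterate, and suppose $\|G-I\|\le\kappa^2\varepsilon$. Define $\Delta_i=x_i-G^\top a_i$ for $i\in V$, and $\Delta_i=0$ otherwise. For a retained probe, put $g_e=|\Delta_i|+\|\Delta_T\|_F$. Let $N_i^2$ be the sum of $g_e^2$ over the probes retained by $i$. The bound on occurrences gives

$$\sum_{i\in V}N_i^2\le Cd\|\Delta\|_F^2.\tag{9}$$

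For a clean probe, substitute $a_i^\top G=(x_i-\Delta_i)^\top$ and $A_TG=X_T-\Delta_T$ to obtain

$$\rho_e(X)=(x_i^\top X_T^{-1}\Delta_T-\Delta_i^\top)\,G^{-1}b_e/\nu_e.\tag{10}$$

Since $(X_T^0)^{-1}y=(I+\tilde O(\varepsilon))b_e$, both $\hat u_e$ and $G^{-1}b_e/\nu_e$ equal $u_e+\tilde O(\varepsilon)$. Also $x_i=a_i+O(\sqrt\varepsilon)$ and $X_T^{-1}=A_T^{-1}+\tilde O(\sqrt\varepsilon)$.

For a good probe, put $\ell_e=(a_i^\top A_T^{-1}\Delta_T-\Delta_i^\top)u_e$, so that $|\ell_e|\le2\kappa^2g_e$. Clean probes then satisfy

$$\rho_e\hat u_e=\ell_eu_e+\tilde O(\sqrt\varepsilon)g_e,\qquad|\rho_e|=\tilde O(1)g_e.$$

Fix $i\in V$. We convert the sum in its update into $\sum_{\text{good}}\ell_eu_e$ in three moves, bounding each by Cauchy–Schwarz.

- Replace the probes used by the clean probes. The number of non-clean probes used is at most the number of clean probes ignored, which is at most $h$. No used residual exceeds an ignored one in magnitude. The change is thus at most $2\sum_{\text{clean, ignored}}|\rho_e|=\tilde O(\sqrt h)N_i$.
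- Replace $\rho_e\hat u_e$ by $\ell_eu_e$. The change is $\tilde O(\sqrt{\varepsilon d})N_i=\tilde O(\sqrt h)N_i$.
- Add the at most $h$ good probes that are not clean. The change is $\tilde O(\sqrt h)N_i$.

Now $\frac rd\sum_{\text{good}}\ell_eu_e=(L\Delta)_i-\Sigma_i\Delta_i$. Put $G^+=G+H(\Delta)$, and let $\tilde x_i$ be the updated row before projection. Then

$$\tilde x_i-(G^+)^\top a_i=(I-\Sigma_i)\Delta_i+((L-\mathbb EL)\Delta)_i+\tilde O(\sqrt h/d)N_i.$$

By Step 3 and (9), the Frobenius norm of these rows over $V$ is at most

$$\big(\tfrac18+\varepsilon+\tilde O(\varepsilon^{1/6})\big)\|\Delta\|_F\le\tfrac12\|\Delta\|_F.$$

Start with $G_0=I$, for which $\|\Delta^0\|_F\le\varepsilon\sqrt k$, and set $G_{t+1}=G_t^+$. Suppose $\|\Delta^s\|_F\le2^{-s}\varepsilon\sqrt k$ for all $s\le t$. Then (8) gives $\|G_{t+1}-I\|\le4\kappa\sqrt r\,\varepsilon\le\kappa^2\varepsilon$. So for $i\in V$, the point $G_{t+1}^\top a_i$ lies in the projection ball, and projecting does not increase the error. This closes the induction.

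By (8), $G_t$ converges geometrically to a limit $G$. On $V$ we have $|x_i^t-G^\top a_i|\le k2^{-t}$, and every clean probe is fitted. Hence $V\subseteq\hat V$.

**Step 5: the other returned rows.** By (7), each nonempty $U\subseteq\hat V\setminus V$ contains a row heading at least $d/2-h/2\ge r$ fitted probes with tails in $\hat V\setminus U$. We can therefore order $\hat V\setminus V$ so that each row heads $r$ fitted probes whose tails use only $V$ and earlier rows.

Whp all $a_i$ and $b_e$ have norm at most $k$. By (F5), whp any $r$ of the vectors $b_e$ form a matrix with least singular value at least $k^{-2r}$. Also $|x_i^t|\le2\kappa$, because $X^0X^{0\top}\preceq Z$.

Identity (10) holds for every active probe if we take $\Delta=X^t-AG$ on all rows. Applied to the $r$ chosen probes, it bounds $|\Delta_i|$ by $k^C$ times the sum of $2^{-t}$ and the largest earlier error. This proves (ii).

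**Step 6: uniqueness.** Consistency of $A'$ with a given probe is an equality of two ranks. It is decided by the vanishing pattern of at most $C$ minors, each of degree at most $r$ in the entries of $A'$. By (F3), any $N\ge k$ probes admit at most $(CN/k)^{kr}$ consistency patterns. The semialgebraic family of sets $\{\text{probes inconsistent with }A'\}$ thus has VC dimension $O(k)$.

Apply (F4), given $A$, to the first $dk$ probes. Whp, every $A'$ consistent with them is inconsistent with a fresh probe with probability at most $\varepsilon$. Fix an $A'$ consistent with all the probes.

For a given $(i,T)$, consistency has probability zero unless $A_{(i,T)}=A'_{(i,T)}Q$ for some $Q$. Almost all tails have distinct indices. So some such tail $T$ admits a $Q$ for all but $2\varepsilon k$ heads $i$. As $A_T$ is invertible, so is $A'_T$, and $Q=(A'_T)^{-1}A_T$ does not depend on $i$.

Replace $A'$ by $A'Q$. The set $U=\{i\in V:a_i'\ne a_i\}$ has size at most $2\varepsilon k$. If it is nonempty, (7) gives a row $i\in U$ heading $r$ clean probes whose tails avoid $U$. For each of them, $A'_T=A_T$ is invertible, so consistency forces $(a'_i-a_i)^\top b_e=0$. These $r$ vectors $b_e$ are linearly independent, which contradicts $i\in U$. This proves (i). ∎

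### B. Proof of Proposition 3

At least $m/2$ columns have $D_j\le D_{m'}$, so $\Lambda=\eta D_{m'}/6\ge(\eta/6)\log(1/(2z))\to\infty$. Hence $\omega\to\infty$ and Lemma 1 applies. Put $\lambda=k\alpha$. Then

$$k\ge r,\qquad\lambda\le r+1,\qquad m\alpha\lambda^r\ge\omega.\tag{11}$$

For the last inequality, if $\alpha_K\le1$, use $\lambda\ge\min\{1,K\alpha_K\}$ and (1). Otherwise $\alpha=1$, $\lambda\ge1$ and $m\ge\omega$.

Split $[0,\eta]$ into six equal windows, and write $\bar D=\eta D/6$. In each window, every entry of $[K]\times[m']$ rings with probability at least $p=1-e^{-\alpha}\ge\alpha/2$. We condition on the past at the start of each window.

*Windows 1 and 2.* Let $J$ be the set of columns in $[m']$ joined to at least $r$ rows of $V$ during window 2. We show that whp $\alpha|J|\ge c\sqrt\omega$.

If $k^{2r}\le\omega$, then $V=[r]$, and (11) gives

$$\alpha\,\mathbb E|J|\ge cm\alpha^{r+1}=cm\alpha\lambda^r/k^r\ge c\sqrt\omega.$$

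If $k^{2r}>\omega$, then $k\to\infty$. A column has exactly $r+1$ kept entries with probability at least $\binom{k}{r+1}p^{r+1}e^{-\lambda}\ge c\lambda^{r+1}$. By (11), whp there are at least $c\omega k\ge3dk$ such columns. Their patterns are independent and uniform, and are independent of the factors. Proposition 2 therefore supplies $V$ from window 1. Each column of $[m']$ then belongs to $J$ with probability at least $\mathbb P(\mathrm{Bin}(\lceil k/2\rceil,p)=r)\ge c\lambda^r$. So $\alpha\,\mathbb E|J|\ge c\omega$.

In both cases, $|J|$ is a sum of independent indicators with diverging mean. The claim follows.

In each later window $s$, let $S_s$ consist of the indicated lines that are joined, during that window, to $r$ members of the preceding set.

*Window 3.* Every row $i\le K$ has $\bar D_i(J)\ge\alpha(|J|-r+1)\to\infty$. By Lemmas 2 and 3(b), whp $S_3$ is $o(1)$-dense in $[K]$.

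*Window 4.* By Lemmas 1 and 3(a), every column $j\le m'$ has $\bar D_j(S_3)\ge(1-o(1))\Lambda/2\to\infty$. So whp $S_4$ is $o(1)$-dense in $[m']$.

*Window 5.* By Lemma 3(a) and monotonicity, every row $i\le n$ has

$$\bar D_i(S_4)\ge(1-o(1))\frac{m'-r+1}{m-r+1}\bar D_i\ge\bar D_i/3.$$

It is omitted from $S_5$ with probability at most $Ce^{-\bar D_i/6}$. These bounds are nondecreasing in $i$. By Jensen's inequality, their mean is at most $Cz^{\eta/36}\to0$. So whp $S_5$ is $o(1)$-dense in $[n]$.

*Window 6.* Every column has $\bar D_j(S_5)\ge\bar D_j/3$. By the same argument, whp $S_6$ is $o(1)$-dense in $[m]$. Taking $S=S_5\cup S_6$ proves (i).

For (ii), write any completion as $A'B'^\top$ with $r$ columns in each factor. A change of basis makes $A'_V=A_V$. When the solver is used, this is Proposition 2(i). When $V=[r]$, it follows from an observed invertible $r\times r$ block in $[r]\times J$.

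Almost surely, any $r$ rows of $A$ or of $B$ are independent. By induction along the peeling, every solved line has its true factor in the completion. Entries between solved lines are therefore determined.

By (F5), whp all $r\times r$ submatrices of $A$ and $B$, and their inverses, have norm at most $m^C$. Each peeling step then multiplies a sufficiently small error by at most $m^C$, and there are at most $2m$ steps. By Proposition 2(ii), $O(m\log m+\log(1/\zeta))$ iterations of the solver give accuracy $\zeta$. The algorithm reaches every solved line because $\hat V\supseteq V$.

Let $\mathcal G$ be the intersection of the events used above. None of them involves rings after time $\eta$. ∎

### C. Proof of Proposition 4

As $u$ increases, $w_{uv}$ is nonincreasing and $q_u$ is nondecreasing. Chebyshev's sum inequality and Jensen's inequality give

$$\sum_{u\ge r}w_{uv}q_u\le D_v\operatorname*{avg}_{u\ge r}q_u\le CD_vz^\beta.$$

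This is the first bound in (4). The sum of $R_v$ over columns equals its sum over rows. Since $D_vq_v\le Ce^{-(2\beta-1)D_v}$, Jensen's inequality over the rows gives the second bound.

Condition on the factors, the algorithm's random choices and the rings up to time $\eta$, and suppose that $\mathcal G$ holds. By Lemma 3(a), lines of index at most $r$ belong to $S$.

For $v\notin S$, let $\sigma_v$ be the first time at which rings after $\eta$ have joined $v$ to $r$ distinct members of $S$. These times use disjoint sets of entries. They are therefore independent of one another, and of the rings after $\eta$ between two lines outside $S$. By Lemmas 2 and 3(a), for $t\ge1$ and large $n$,

$$\mathbb P(\sigma_v>t)\le F\big((t-\eta)(1-r\delta)D_v\big)\le Ce^{-\beta tD_v}.\tag{12}$$

Let $U=\{v\notin S:\sigma_v>1\}$. Every line outside $U$ is solved at time 1.

Suppose $v$ is neither deficient nor solved at time 1. Then $v\in U$, and $v$ is joined to some $u\in U$ by time 1. Let $I_{uv}$ indicate a ring of their common entry by time $\eta$. For a given $u$, the conditional probability of this event is at most $Cq_uq_v(I_{uv}+w_{uv})$. Since $\mathbb EI_{uv}\le w_{uv}$, averaging and summing over $u\ge r$ proves (5).

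Now suppose $v$ is neither deficient nor solved at some time $t\ge1$. Then $t<\sigma_v$, so $v\in U$, and $v$ is joined to some $u\in U$ before time $\sigma_v$. For a given $u$, the conditional probability is at most

$$Cq_u\big(I_{uv}q_v+w_{uv}\,\mathbb E[\sigma_v;\sigma_v>1]\big).$$

Integrating (12) gives $\mathbb E[\sigma_v;\sigma_v>1]\le Cq_v(1+D_v^{-1})$. Averaging and summing over $u\ge r$ proves (6). ∎

## Appendix C. Proofs for Section IV

All the arguments apply to arbitrary sequences of designs, which gives the stated uniformity.

### A. Proof of Theorem 1

Since $z\le\mu\to0$, Propositions 3 and 4 apply. On $\mathcal G$, an admissible entry can fail to be recovered only if its row or column is neither deficient nor solved. By (4) and (5), this has probability at most $Cz^\beta$. Formula (3) follows from Proposition 1(a), because its main term is the probability of admissibility.

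For (b), a union bound over all lines gives failure probability at most $o(1)+Cnz^{3\beta-1}$. Choose $\beta<1$ with $(\frac12+\theta)(3\beta-1)>1$. ∎

### B. Proof of Theorem 2

Different rows are deficient independently, and so are different columns. Hence

$$\mathbb P(\text{no line is deficient})\le\exp\Big(-\max\Big\{n\mu,\ \tfrac12\sum_v\pi_v\Big\}\Big).\tag{13}$$

If $\mu>n^{-2/3}$, this is $o(1)$. Otherwise Theorem 1(b) applies. The final equivalence follows from the union bound, (13) and Proposition 1(a). ∎

### C. Proof of Theorem 3

All $D_v$ are positive, so we can rescale time to make $\sum_ve^{-D_v}=\log n$. Then $z\le(\log n)/n$, and (13) gives $\mathbb P(\tau\le1)\le n^{-1/2}$. Build the seed from the data at time 1, and peel with the data at time $\tau$.

At most $e\log n$ lines have $D_v<1$. Take $\beta=3/4$. By (4), the bounds in (6) sum to at most

$$Cnz^{5/4}+Cz^{3/4}\log n=o(1).$$

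So whp every line is solved at time $\tau$, and Proposition 3(ii) applies. Before $\tau$, a deficient line contains an inadmissible entry, which is not determined by Proposition 1(a). ∎

### D. Proof of Proposition 1

(a) By symmetry, suppose that row $i$ is deficient and $(i,j)$ is unobserved. Choose $u$ orthogonal to the at most $r-1$ factors $b_{j'}$ with $\Omega_{ij'}=1$, but not to $b_j$. Replacing $a_i$ by $a_i+u$ preserves the observations and changes $M^*_{ij}$.

(b) Call an observed entry $(i,j)$ *loose* if its row and its column each contain exactly $r$ observations. Choose $u\ne0$ orthogonal to the other $r-1$ column factors seen in row $i$. Choose $v\ne0$ orthogonal to the other $r-1$ row factors seen in column $j$.

Almost surely $a_i^\top v\ne0$. So for every small $s$, some $t$ satisfies $(a_i+su)^\top(b_j+tv)=a_i^\top b_j$. This change preserves all the observations. For $s\ne0$, it alters every unobserved entry of row $i$.

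If $D$ is constant, the relevant counts converge to independent Poisson variables. With probability bounded away from zero, row 1 then contains a loose entry while $(1,1)$ is unobserved and admissible.

If $D=(\frac12-\theta)\log n$, then $\mu=e^{-D}n^{o(1)}$. The number $X$ of loose entries has mean

$$\mathbb EX=(1+o(1))\,nD\Big(\frac{e^{-D}D^{r-1}}{(r-1)!}\Big)^2=n^{2\theta+o(1)}.$$

Pairs of loose entries sharing a line contribute $ne^{-3D}D^{O(1)}=o(\mathbb EX)$ to $\mathbb EX(X-1)$. For pairs in distinct rows and columns, condition on the two other entries where their lines cross. This shows that they contribute $(1+o(1))(\mathbb EX)^2$.

By Chebyshev's inequality, whp $X>0$. Whp most columns are not deficient, so the row of a loose entry contains an admissible entry that is not determined. ∎
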